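# Bounding the Discrepancy of a Classifier from a Bounded Number of Pooled Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest *discrepancy*, a weighted combination of equalized-odds unfairness and error, that is consistent with the true and predicted label frequencies of a classifier in each of $n$ regions. For binary labels, Sabato and Yom-Tov (2020) reduced its computation to $O(n^2)$ candidate points and $n$ line searches. We show that for any fixed number $k$ of labels, any given weighting, and any $\varepsilon\in(0,1/2]$, the regions can be merged into $O(\varepsilon^{-a_k})$ pools while retaining a $1-\varepsilon$ fraction of the smallest discrepancy. Here $a_k=O(k^4)$. The number of pools depends neither on $n$ nor on how small the frequencies or the discrepancy are. For fixed $k$, a deterministic algorithm finds the pools, and a lower bound on the discrepancy with relative error $\varepsilon$, in $O(n\log(1/\varepsilon)+n\log\log n)+\mathrm{poly}(1/\varepsilon)$ real-RAM operations. We also prove that $\Omega(\varepsilon^{-(k-1)/2})$ pools can be necessary.

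## 1. Introduction

Consider an auditor of a proprietary screening tool. For each of a million neighborhoods, she knows how many residents have each diagnosis and how many were assigned each diagnosis by the tool. She cannot match predictions to individuals. She would like to prove that any classifier producing these counts is substantially unfair or inaccurate, as measured by

$$\texttt{discrepancy}_\beta=\beta\cdot\texttt{unfairness}+(1-\beta)\cdot\texttt{error}.$$

Let $V^*$ be the smallest discrepancy consistent with the counts. For two labels, the main theorem of Sabato and Yom-Tov (2020, Theorem 4.1) shows that $V^*$ can be found by searching $O(n^2)$ points and at most $n$ segments, where $n$ is the number of regions. A direct implementation takes $O(n^3)$ operations for the points, and searches the segments up to an additive tolerance. This leaves several questions:

- Must the size of the search grow with the number of regions?
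- Can the tolerance be relative to $V^*$? This matters for rare conditions, where $V^*$ is tiny.
- Can the same guarantees be obtained for more than two labels?

We answer all three by *pooling*: adding up the counts of several regions and treating them as one. Pooling can only lower $V^*$, so every pooled input yields a valid lower bound. Our main result, Theorem 4.1, states that for any fixed number of labels and any given $\beta$, a number of pools polynomial in $1/\varepsilon$ retains a $1-\varepsilon$ fraction of $V^*$. The pools are found deterministically, in time nearly linear in $n$. The auditor's evidence can therefore be condensed to a table whose size is independent of the number of neighborhoods. The theorem also gives an approximate test for separate limits on unfairness and error, which varying $\beta$ does not provide.

**Paper structure.** Section 2 sets up the problem. Section 3 describes when pooling loses nothing, and derives an additive guarantee. Section 4 presents the main theorem and the algorithm. Section 5 bounds the number of pools from below, and Section 6 lists the remaining limitations. The longer proofs are in the appendices.

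### Related work

Equalized odds is due to Hardt et al. (2016). The unfairness measure and the auditing problem are due to Sabato and Yom-Tov (2020). Sabato, Treister and Yom-Tov (2025) extend the measure to multiclass classifiers, under the name Disparate Conditional Prediction. From label frequencies, they obtain a lower bound by a relaxation and an upper bound by local optimization, with no guarantee on the gap. We know of no published approximation guarantee for that problem.

The closest structural result is in stochastic programming. Song and Luedtke (2015) show that for two-stage linear programs with *fixed* recourse, the scenarios can be aggregated without loss into a number of groups independent of the number of scenarios; see also Ramirez-Pico and Moreno (2020). Their argument rests on linear programming. In our problem the recourse matrix depends on the first-stage variable and the objective is non-convex. Theorem 5.1 shows that lossless aggregation of bounded size is then impossible. Strong coresets (Feldman and Langberg, 2011; Tukan et al., 2020) preserve the cost of every candidate solution. Example 3.5 shows that pooling cannot do this either.

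Our proof builds on the link between Helly's theorem and generalized linear programming (Amenta, 1994). It adapts the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001), and the subsampling argument of Clarkson and Shor (1989). Related sampling ideas are used to minimize the number of violated constraints (Matoušek, 1995; Aronov and Har-Peled, 2008), and exponential scalings are familiar from sketching (Andoni, 2017). The algorithm combines Clarkson's reweighting with the simplicial partitions of Matoušek (1992).

## 2. Setting and Notations

The number of labels $k\ge2$ is fixed, and all constants in asymptotic notation may depend on it. Let $\mathcal G$ be a set of $n$ regions, with weights $w_g>0$ summing to one. Region $g$ has true label frequencies $\pi_g$ and predicted label frequencies $\hat p_g$. Write $|\cdot|$ for the sum of the entries of a vector, and set

$$x_g:=w_g\pi_g,\qquad p_g:=w_g\hat p_g,\qquad v_g:=(x_g,p_g).$$

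The vectors $v_g$ lie in the space $L:=\{(x,p)\in\mathbb R^{2k}:|x|=|p|\}$, of dimension $D:=2k-1$.

A *baseline* is a row-stochastic $k\times k$ matrix. The baselines form a polytope $\mathcal A$ of dimension $d:=k(k-1)$. A *table* for $g$ is a nonnegative $k\times k$ matrix $M_g$ with row sums $x_g$ and column sums $p_g$. Its off-diagonal mass is denoted by $\mathrm{err}(M_g)$.

A *solution* consists of a baseline $A$ and, for each region, a table $M_g$ and a vector $0\le s_g\le x_g$, such that

$$M_g(y,z)\ge (x_g(y)-s_g(y))\,A(y,z)\qquad\text{for all labels }y,z. \tag{1}$$

Thus, apart from a mass $s_g(y)$, the individuals of region $g$ with true label $y$ are classified according to the baseline. Define

$$U:=\sum_g|s_g|,\qquad E:=\sum_g\mathrm{err}(M_g).$$

For given tables, $E$ is the error, and the minimum of $U$ is the unfairness as defined by Sabato and Yom-Tov (2020) and Sabato et al. (2025).

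Fix $\beta\in[0,1]$. The *cost* of a solution is $\|(\beta U,(1-\beta)E)\|$, where the norm is either $\ell_1$ or $\ell_\infty$. The $\ell_1$ norm gives $\texttt{discrepancy}_\beta$. For $S\subseteq\mathcal G$, let $V^*(S)$ be the smallest cost of a solution for the regions in $S$, without renormalizing their weights. The minimum exists by compactness. Put $V^*:=V^*(\mathcal G)$, and note that $V^*\le1$.

We count operations on a real RAM that can also extract real roots of polynomials of bounded degree.

**Budgets.** For $c=(c(0),\dots,c(k))\ge0$, let $K_g(c)$ be the set of baselines $A$ for which some table $M$ for $g$ satisfies

$$(1-\beta)\,\mathrm{err}(M)\le c(0),\qquad \beta M(y,z)\ge(\beta x_g(y)-c(y))A(y,z)\quad\text{for all }y,z.$$

The second condition says that (1) can be met with $\beta s_g(y)\le c(y)$ for all $y$. For fixed $c$, these conditions are linear in $(A,M)$, so $K_g(c)$ is a possibly empty polytope. It grows with $c$, has a closed graph, and equals $\mathcal A$ when all entries of $c$ are at least $w_g$.

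For a family $\mathbf c=(c_g)_g$ of budgets, let

$$\|\mathbf c\|:=\Big\|\Big(\sum_g\sum_{y\ge1}c_g(y),\ \sum_g c_g(0)\Big)\Big\|,\qquad |\mathbf c|:=\sum_g|c_g|.$$

The function $\|\mathbf c\|$ is monotone and subadditive, is at least every single entry of $\mathbf c$, and lies between $|\mathbf c|/2$ and $|\mathbf c|$. We have

$$V^*(S)=\min\Big\{\|\mathbf c\|:\ \bigcap_{g\in S}K_g(c_g)\ne\emptyset\Big\}. \tag{2}$$

## 3. Pooling Regions

A partition $\mathcal P$ of $\mathcal G$ defines a new input, in which each *pool* $P\in\mathcal P$ is a region with vector $v_P:=\sum_{g\in P}v_g$. Denote its smallest cost by $V^*(\mathcal P)$. Adding up the pairs $(M_g,s_g)$ within each pool preserves (1), $U$ and $E$. Hence

$$V^*(\mathcal P)\le V^*\qquad\text{for every partition }\mathcal P. \tag{3}$$

The next lemma shows when this operation can be reversed. It is an instance of the basis decomposition of parametric linear programs (Walkup and Wets, 1969).

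**Lemma 3.1.** *For every baseline $A$, one can compute in $O(1)$ operations a set $\Lambda(A)$ of $O(1)$ linear functionals on $L$ with the following property. Call a collection of vectors* mixed *for $A$ if some $\lambda\in\Lambda(A)$ takes both a positive and a negative value on it. If $\{v_g\}_{g\in P}$ is not mixed for $A$, then every pair $(M,s)$ that is feasible for $v_P$ with baseline $A$ is a sum of pairs $(M_g,s_g)$ that are feasible for the regions $g\in P$ with baseline $A$.*

*Proof.* Substitute $t=x-s$ and $N=M-\mathrm{diag}(t)A$. The feasible pairs for $v=(x,p)$ then correspond to the points $\xi=(t,N)\ge0$ with $B_A\xi=v$, where $B_A\xi$ lists the row and column sums of $\mathrm{diag}(t)A+N$. The map $B_A$ is linear and onto $L$. The feasible set is bounded, since $|\xi|=|x|$. For each set $J$ of columns of $B_A$ that forms a basis of $L$, include the $D$ coordinate functionals of this basis in $\Lambda(A)$.

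A vertex of the feasible set for $v_P$ consists of the coordinates of $v_P$ in some basis $J$, padded with zeros. These coordinates are nonnegative. No coordinate functional changes sign on the pool, and its sum over the pool is nonnegative, so it is nonnegative on every $v_g$. The coordinates of the vectors $v_g$ in the basis $J$ therefore give feasible points that sum to the vertex. Taking convex combinations proves the claim for all feasible points. ∎

To keep few pools mixed, we use the following published result. A hyperplane *crosses* a simplex if it meets the simplex without containing it.

**Theorem 3.2 (Matoušek, 1992).** *There is a constant $C_0=C_0(D)$ such that, for $r\ge2$ and any $m\ge r^{C_0}$ distinct points in $\mathbb R^D$, the following can be computed deterministically in $O(m\log r)$ operations: a partition into $O(r)$ classes of $O(m/r)$ points each, and a relatively open simplex containing each class, such that every hyperplane crosses $O(r^{1-1/D})$ of the simplices.*

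We apply this theorem to nonzero nonnegative vectors $v_1,\dots,v_m\in L$ through the points $i\,v_i/|v_i|$. These points are distinct, and the scaling does not change the sign of any linear functional. Appendix A derives a weighted version.

**Lemma 3.3.** *Given $m$ nonzero nonnegative vectors in $L$ with positive weights, and $\gamma\in(0,1/2]$, one can partition them into $O(\gamma^{-D})$ classes such that, for every baseline, the mixed classes carry at most a $\gamma$ fraction of the weight. This takes $O(m\gamma^{-C_1})$ operations, for a constant $C_1$.*

An additive guarantee follows.

**Proposition 3.4.** *For every input and $\gamma\in(0,1/2]$, there is a partition into $O(\gamma^{-(2k-1)})$ pools with $V^*(\mathcal P)\ge V^*-\gamma$, simultaneously for all $\beta$ and both norms.*

*Proof.* Apply Lemma 3.3 with the weights $w_g$, and take an optimal pooled solution. Split the pools that are not mixed by Lemma 3.1. Give each remaining region an arbitrary table and $s_g=x_g$. Each of $U$ and $E$ increases by at most $\gamma$. ∎

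For relative error $\varepsilon$, Proposition 3.4 needs $\gamma=\varepsilon V^*$, so its bound blows up as $V^*\to0$. Moreover, no pooling of bounded size can preserve the cost of *every* baseline up to a small relative error.

**Example 3.5.** Let $k=2$ and $\beta=1$, and suppose that everyone has the same true label. Let $w_g\propto4^{-g}$, and let the misclassification rate in region $g$ be $q_g=4^{-g}\rho$, where $\rho=w_n/12$. Suppose that region $h$ is pooled with a region of smaller index, and consider the baseline misclassification rate $2q_h$. Region $h$ alone costs $w_h/2$. Any pool containing an index below $h$ has a rate between $3q_h$ and $\rho$, so these pools together cost at most $\rho$. The other pools weigh at most $w_h/3$ in total. Thus every nontrivial pooling loses at least one sixth of the cost of some baseline.

## 4. Lower-bounding the Discrepancy from Few Pools

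Despite Example 3.5, the *minimum* over baselines can be preserved.

**Theorem 4.1.** *Fix $k\ge2$ and let $a_k:=(2k-1)(k+2)(k^2-k+1)$. For every input, every $\beta\in[0,1]$, either norm, and every $\varepsilon\in(0,1/2]$, Alg. 1 returns a partition $\mathcal P$ of $\mathcal G$ into $O(\varepsilon^{-a_k})$ pools and a number $V$ such that*

$$(1-\varepsilon)V^*\le V\le V^*(\mathcal P)\le V^*.$$

*The algorithm is deterministic and uses*

$$O\big(n\log(1/\varepsilon)+n\log\log n+\varepsilon^{-C}\big)$$

*operations. The exponent $C$ and the implied constants depend only on $k$.*

The proof is given in Appendix B. It first constructs a distribution on the regions that measures their importance for the minimum. It then shows that reweighting finds a good partition without knowing this distribution. The first stage is the following lemma.

**Lemma 4.2.** *There is an explicit $\kappa(\varepsilon)=\Theta(\varepsilon^{(k+2)(d+1)})$ with the following property. For every input, $\beta$, norm and $\varepsilon\in(0,1/2]$, there is a probability distribution $\sigma$ on $\mathcal G$ such that, for all $R\subseteq\mathcal G$,*

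$$\sigma(R)<\kappa(\varepsilon)\quad\Longrightarrow\quad V^*(\mathcal G\setminus R)\ge(1-\varepsilon)V^*.$$

The algorithm also needs to solve small inputs. The required procedure is given in Appendix A.

**Lemma 4.3.** *For an input with $m$ regions and $\varepsilon\in(0,1/2]$, one can compute in $(m/\varepsilon)^{O(1)}$ operations a baseline $A$ and a number $W\le(1+\varepsilon)V^*$, such that some solution with baseline $A$ has cost at most $W$.*

To avoid reading all regions in every round, Alg. 1 keeps them in *blocks*, which it opens only when necessary. The vector of a block is the sum of the vectors of its regions.

---

**Algorithm 1** Finding the pools and a lower bound

**Input:** $\{v_g\}_{g\in\mathcal G}$, $\beta$, the norm, $\varepsilon$. **Output:** $\mathcal P$ and $V$.

1. Set $\kappa\leftarrow\kappa(\varepsilon/2)$, $T\leftarrow\lfloor2\kappa^{-1}\log_2(2n)\rfloor+1$, and $r_0\leftarrow\lceil T^2\kappa^{-C_1}\rceil^{D}$.
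2. If $n\ge r_0^{C_0}$, partition $\mathcal G$ into blocks with enclosing simplices, using Theorem 3.2 with $r=r_0$. Otherwise make each region a block. Give each block a weight equal to its number of regions.
3. For $t=1,\dots,T$:
   - (a) Group the current blocks into pools by Lemma 3.3 with $\gamma=\kappa/4$. Call the resulting partition $\mathcal P_t$.
   - (b) Apply Lemma 4.3 to $\mathcal P_t$ with accuracy $\varepsilon/2$, obtaining $A_t$ and $W_t$.
   - (c) In every pool whose block vectors are mixed for $A_t$, double the weights of the blocks.
   - (d) Open every non-singleton block whose simplex is crossed by $\ker\lambda$ for some $\lambda\in\Lambda(A_t)$. Its regions become singleton blocks and share its weight equally.
4. For a round $t$ that maximizes $W_t$, return $\mathcal P_t$ and $V=W_t/(1+\varepsilon/2)$.

---

For $k=2$ and the $\ell_1$ norm, the theorem of Sabato and Yom-Tov can be applied to $\mathcal P$. Up to a factor $1-\varepsilon$, their $O(n^2)$ points and $n$ segments are then replaced by a set whose size is independent of $n$.

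The $\ell_\infty$ norm allows testing separate limits on unfairness and error.

**Corollary 4.4.** *For fixed $k$, given $u,e>0$ and $\varepsilon\in(0,1/2]$, one can correctly report, within the time bound of Theorem 4.1, one of the following: no solution has $U\le u$ and $E\le e$; or some solution has $U\le u/(1-\varepsilon)$ and $E\le e/(1-\varepsilon)$.*

*Proof.* Use the $\ell_\infty$ norm and $\beta=e/(u+e)$. The cost is $\zeta\max\{U/u,E/e\}$, where $\zeta=ue/(u+e)$. The first statement holds if $V>\zeta$, and the second holds if $V\le\zeta$. ∎

Lower bounds on $\texttt{discrepancy}_\beta$, even exact ones for all $\beta$, cannot replace this test, because they only describe the convex hull of the achievable pairs $(U,E)$. For example, let $k=2$. Region 1 has weight $1-w$ and uniform true and predicted frequencies. Region 2 has weight $w$, true label 1 and predicted label 2. The pairs $(0,1)$ and $(w,w)$ are both achievable, so for $\delta\in(0,1)$ no choice of $\beta$ excludes $((1-\delta)w,\ \delta+w)$. However, $U<w$ forces $A(1,1)=0$, by (1) in region 2. Then (1) in region 1 gives $M_1(2,1)=M_1(1,2)>(1-w)/2-w$, and so $E>1-2w$. For small $w$ and $\delta$, the convex hull permits an error near zero where the true minimum is near one.

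## 5. How Many Pools Are Necessary?

The number of pools must grow polynomially in $1/\varepsilon$, with an exponent that grows with $k$. This holds even for additive error.

**Theorem 5.1.** *For every $k\ge2$ and $\varepsilon\in(0,1/2]$, there is an input such that, for $\beta=1$, every partition with $V^*(\mathcal P)\ge V^*-\varepsilon$ has $\Omega(\varepsilon^{-(k-1)/2})$ pools.*

The proof is in Appendix C. Since $V^*\le1$, the same lower bound applies to relative error. In particular, no version of Theorem 4.1 with a bounded number of pools holds for $\varepsilon=0$. For additive error $\gamma$, Proposition 3.4 and Theorem 5.1 show that the worst-case number of pools is $\gamma^{-\Theta(k)}$, up to factors depending only on $k$.

## 6. Discussion

For a fixed number of labels and a given $\beta$, the smallest discrepancy is determined up to relative error $\varepsilon$ by polynomially many pools in $1/\varepsilon$, and these can be found in nearly linear time.

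The guarantees are asymptotic, and we have not implemented the algorithm. Our exponent is large already for two labels, where $a_2=36$. For relative error, the best exponent lies between $(k-1)/2$ and $O(k^4)$, and determining it remains open. The partition in Theorem 4.1 may depend on $\beta$ and on the norm. Finally, Alg. 1 returns a lower bound and the pools that certify it. It does not return near-optimal tables for the original regions.

## A. The Subroutines

**Proof of Lemma 3.3.** Normalize the weights $\omega_i$ to sum to one. Let $r\ge2$ be an integer, and put $m'=m+\lceil r^{C_0}\rceil$. Replace item $i$ by $\lceil m'\omega_i\rceil$ copies that share its weight equally. There are between $m'$ and $2m'$ copies, each of weight at most $1/m'$. Theorem 3.2 partitions them into $O(r)$ classes, each of weight $O(1/r)$.

The copies of an item may fall into different classes. We repair this by the rounding idea of Lenstra et al. (1990). Form the bipartite graph of items and classes, in which each edge carries the weight that the item contributes to the class. While there is a cycle, alternately add and subtract the same amount along its edges until one of them vanishes. This preserves the total at every vertex and creates no edges. In the resulting forest, the number of items of degree at least two is less than the number of classes. Make these items singletons, and assign every other item to its only neighbor.

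There are still $O(r)$ classes, and singletons are never mixed. Every other class has weight $O(1/r)$, and its vectors are positive multiples of points in its simplex. If such a class is mixed for $A$, its simplex is crossed by one of the $O(1)$ hyperplanes $\ker\lambda$, $\lambda\in\Lambda(A)$. The mixed classes therefore weigh $O(r^{-1/D})$, which is at most $\gamma$ for a suitable $r=O(\gamma^{-D})$.

To cancel cycles efficiently, insert the edges item by item, setting aside processed items of degree one. The remaining forest has $O(r)$ vertices, so the total work is $O(m'r)$. ∎

**Proof of Lemma 4.3.** Let $\theta$ be the least nonnegative number with $\bigcap_gK_g(\theta\mathbf 1)\ne\emptyset$. By (2),

$$\theta\le V^*\le(k+1)m\theta.$$

By Helly's theorem, $\theta$ is the maximum of the analogous numbers over all sets of at most $d+1$ regions. Each of these is defined by a first-order formula over the reals of constant size. Quantifier elimination (Basu et al., 2006) computes it with $O(1)$ operations and root extractions.

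Set $\eta=\varepsilon\theta/((k+1)m)$. Let $\Gamma$ be the set of budgets whose entries are multiples of $\eta$ in $[0,(k+1)m\theta+\eta]$. If $\theta=0$, take $\Gamma=\{0\}$. The size of $\Gamma$ is $(m/\varepsilon)^{O(1)}$. Rounding an optimal budget family up to $\Gamma$ increases its norm by at most $\varepsilon\theta\le\varepsilon V^*$.

For each $g$ and $c\in\Gamma$, compute $O(1)$ inequalities describing $K_g(c)$, by Fourier–Motzkin elimination. The intersection corresponding to the rounded optimal budgets is a nonempty polytope. It has a vertex, which is determined in the affine hull of $\mathcal A$ by making $d$ of the listed inequalities tight.

Enumerate all baselines $A$ determined in this way. For each of them, minimize $\|\mathbf c\|$ subject to $c_g\in\Gamma$ and $A\in K_g(c_g)$ for all $g$. Dynamic programming over the two totals in the definition of $\|\mathbf c\|$ does this in $(m/\varepsilon)^{O(1)}$ operations. Return the best baseline and its value. ∎

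## B. Proof of the Main Theorem

We start with a variant of the sampling lemma for exponential thresholds. All exponential random variables below have mean one.

**Lemma B.1.** *Let $\varphi_g:\mathcal A\to[0,\infty)$, $g\in\mathcal G$, have closed convex sublevel sets, and suppose that $\sum_g\varphi_g(A)\ge\Delta>0$ for all $A$. If $X_g$ are independent exponential variables and $\nu>0$, then*

$$\mathbb P\big[\exists A\ \forall g:\ \varphi_g(A)\le\nu X_g\big]\le(d+1)\nu/\Delta.$$

*Proof.* By scaling, assume $\nu=1$. Let $C_g=\{A:\varphi_g(A)\le X_g\}$. If $\bigcap_{h\ne g}C_h$ is nonempty, let $Z_g$ be its lexicographically first point, and put $\psi_g=\varphi_g(Z_g)$. Otherwise put $\psi_g=0$. Call $g$ *essential* if $\psi_g>X_g$. Since $\psi_g$ is independent of $X_g$,

$$\mathbb P[g\text{ is essential}]=\mathbb E[1-e^{-\psi_g}]=\mathbb E\min\{\psi_g,X_g\}. \tag{4}$$

We claim that at most $d+1$ regions are essential. If $\bigcap_gC_g$ is empty, Helly's theorem gives at most $d+1$ of the sets with empty intersection. Every essential $g$ is among them, because the sets other than $C_g$ intersect.

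Otherwise, let $Z$ be the first point of $\bigcap_gC_g$. The baselines that precede $Z$ form a convex set. By Helly's theorem, there is a subfamily of at most $d+1$ of the sets $C_g$ with no common point preceding $Z$. For $g$ outside this subfamily we have $Z_g=Z\in C_g$, so $g$ is not essential. This proves the claim.

Whenever $Z$ exists, $\varphi_g(Z)\le\min\{\psi_g,X_g\}$ for every $g$. Indeed, if $g$ is essential then $\varphi_g(Z)\le X_g<\psi_g$. If it is not, then $Z_g\in C_g$, so $Z_g=Z$ and $\varphi_g(Z)=\psi_g\le X_g$. Summing over $g$ and using (4),

$$\Delta\cdot\mathbb P[Z\text{ exists}]\le\sum_g\mathbb E\min\{\psi_g,X_g\}\le d+1.\qquad∎$$

Lemma B.1 does not apply directly to the cost of a region, since its sublevel sets need not be convex. They become convex once we fix how the region divides its budget among the $k+1$ coordinates. The next proof chooses this division at random, and uses Helly's theorem so that only $d+1$ of the choices have to be right.

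**Proof of Lemma 4.2.** If $V^*=0$ there is nothing to prove, so assume $V^*>0$. Define

$$\ell:=\Big\lceil\frac{4(k+1)}{\varepsilon}\Big\rceil,\qquad \mu:=\frac1{(d+1)\ell},\qquad \rho:=\frac{\mu}{3(k+1)\ell^{k+1}},\qquad \kappa(\varepsilon):=\frac{\rho^{d+1}}{162(d+1)}.$$

*Step 1: the distribution.* Let $\mathcal Q$ be the set of vectors in $\{1/\ell,2/\ell,\dots,1\}^{k+1}$ whose largest entry is 1. It has at most $(k+1)\ell^k$ elements. For each region, draw $Q_g$ uniformly from $\mathcal Q$ with probability $1/\ell$, and set $Q_g=\mathbf 1$ otherwise. Then, for all $q\in\mathcal Q$ and all coordinates $i$,

$$\mathbb P[Q_g=q]\ge\frac1{(k+1)\ell^{k+1}},\qquad \mathbb E[1/Q_g(i)]\le2. \tag{5}$$

Let $X_g$ be exponential variables, with all $Q_g$ and $X_g$ independent, and define the random budgets $\tau_g:=V^*X_gQ_g$.

If $\bigcap_gK_g(\tau_g)=\emptyset$, let $H$ be the first set, in some fixed order, of at most $d+1$ regions whose polytopes have empty intersection. Such a set exists by Helly's theorem. Otherwise let $H=\emptyset$. Since $\sum_g\mathbb P[g\in H]\le d+1$, there is a probability distribution $\sigma$ with $\sigma(g)\ge\mathbb P[g\in H]/(d+1)$ for all $g$.

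Now fix $R$ with $V^*(\mathcal G\setminus R)<(1-\varepsilon)V^*$. It suffices to show that

$$\mathbb P[H\cap R\ne\emptyset]\ge\rho^{d+1}/162. \tag{6}$$

*Step 2: rounding the budgets.* Let $\mathbf c$ attain (2) for $\mathcal G\setminus R$, and put $c_g=0$ for $g\in R$. Let $t_g$ be the largest entry of $c_g$. Then $t_g\le V^*$ and $\sum_gt_g\le2V^*$. Choose $q_g\in\mathcal Q$ such that $b_g:=t_gq_g$ satisfies

$$c_g\le b_g\le c_g+(t_g/\ell)\mathbf 1.$$

It follows that

$$\|\mathbf b\|\le(1-\varepsilon)V^*+2(k+1)V^*/\ell\le(1-\varepsilon/2)V^*. \tag{7}$$

Let $\mathcal E$ be the event that $\tau_g\ge b_g$ for all $g$. By Jensen's inequality and (5),

$$\mathbb P[\tau_g\ge b_g]=\mathbb E\exp\Big(-\max_i\frac{b_g(i)}{V^*Q_g(i)}\Big)\ge\exp(-2|b_g|/V^*).$$

Since $|\mathbf b|\le2V^*$, we get $\mathbb P[\mathcal E]\ge e^{-4}\ge1/81$.

On $\mathcal E$, the polytopes $K_g(\tau_g)$ with $g\notin R$ have a common point. So if $\mathcal E$ holds and the full intersection is empty, then $H$ meets $R$. To prove (6), it remains to show that

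$$\mathbb P\Big[\bigcap_gK_g(\tau_g)=\emptyset\ \Big|\ \mathcal E\Big]\ge\rho^{d+1}/2. \tag{8}$$

*Step 3: budgets close to $\mathbf b$ are usually infeasible.* Define

$$\varphi_g(A):=\min\{t\ge0:A\in K_g((t_g+t)q_g)\}.$$

This is finite because all entries of $q_g$ are positive. Its sublevel sets are the polytopes $K_g((t_g+t)q_g)$. For every $A$, (2) gives $V^*\le\|\mathbf b\|+(k+1)\sum_g\varphi_g(A)$. By (7),

$$\sum_g\varphi_g(A)\ge\frac{\varepsilon V^*}{2(k+1)}\ge\frac{2V^*}{\ell}.$$

Let $X'_g$ be fresh independent exponential variables, and set $\tau'_g:=(t_g+\mu V^*X'_g)q_g$. Apply Lemma B.1 with $\nu=\mu V^*$ and $\Delta=2V^*/\ell$. It shows that $\bigcap_gK_g(\tau'_g)=\emptyset$ with probability at least $1/2$.

*Step 4: coupling.* For $u\ge0$, the density of $X_g$ at $t_g/V^*+u$ is

$$e^{-t_g/V^*}e^{-u}\ge\frac\mu3\cdot\frac1\mu e^{-u/\mu}.$$

Together with (5), this shows that the law of $\tau_g$ is at least $\rho$ times the law of $\tau'_g$, as measures. Since $\tau'_g\ge b_g$ always, the same is true of the law of $\tau_g$ conditioned on $\tau_g\ge b_g$.

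Conditioned on $\mathcal E$, the budgets $\tau_g$ are still independent. They can therefore be generated as follows. Draw all the $\tau'_g$. Then toss an independent coin for each region, with heads probability $\rho$. On heads set $\tau_g=\tau'_g$, and on tails draw $\tau_g$ from the normalized remainder of its conditional law.

With probability at least $1/2$, the polytopes $K_g(\tau'_g)$ have empty intersection. In that case some subfamily of at most $d+1$ of them, chosen without looking at the coins, has empty intersection. All its coins show heads with probability at least $\rho^{d+1}$. This proves (8), and hence the lemma. ∎

**Proof of Theorem 4.1.** By Lemma 3.3, each $\mathcal P_t$ has $O(\kappa^{-D})=O(\varepsilon^{-a_k})$ pools. By Lemma 4.3 and (3), the output satisfies $V\le V^*(\mathcal P)\le V^*$.

*Accuracy.* Let $R_t$ be the set of regions whose block is doubled or opened in round $t$. We first show that

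$$V^*(\mathcal G\setminus R_t)\le W_t. \tag{9}$$

Take a solution for $\mathcal P_t$ with baseline $A_t$ and cost at most $W_t$. Discard the pools whose block vectors are mixed, and split the others into blocks by Lemma 3.1. Then discard the blocks opened in this round. Each remaining block is a singleton or has an uncrossed simplex, so its regions are not mixed for $A_t$. Split it into regions by Lemma 3.1. Neither $U$ nor $E$ has increased, which proves (9).

Define the weight of a region as the weight of its block divided by the size of the block. This equals $2^j$ if the region has been doubled $j$ times. The total weight starts at $n$ and grows by a factor of at most $1+\kappa/4$ per round. Hence $j\le\log_2n+\kappa T/2$. The block of a region is opened at most once. So the number of rounds $t$ with $g\in R_t$ is, for every $g$, at most

$$\log_2(2n)+\kappa T/2<\kappa T.$$

Let $\sigma$ be the distribution of Lemma 4.2 for $\varepsilon/2$. Then $\sum_t\sigma(R_t)<\kappa T$, so $\sigma(R_t)<\kappa$ in some round. For this round, Lemma 4.2 and (9) give $W_t\ge(1-\varepsilon/2)V^*$. Therefore

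$$V\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}V^*\ge(1-\varepsilon)V^*.$$

*Running time.* Both $T$ and $r_0$ are polynomial in $1/\varepsilon$ and $\log n$. Step 2 thus costs $O(n\log r_0)=O(n\log(1/\varepsilon)+n\log\log n)$.

Each round opens $O(r_0^{1-1/D})$ blocks of $O(n/r_0)$ regions. Including the case $n<r_0^{C_0}$, the number of blocks never exceeds

$$m=O\big(r_0^{C_0}+r_0+Tn\,r_0^{-1/D}\big).$$

A round costs $O(m\kappa^{-C_1})+\varepsilon^{-O(1)}$. Since $r_0^{1/D}\ge T^2\kappa^{-C_1}$, all rounds together cost $O(n)+(\varepsilon^{-1}\log(2n))^{O(1)}$. This is $O(n+\varepsilon^{-C})$, because $(ab)^j\le a^{2j}+b^{2j}$. The chosen partition can be listed by running the algorithm again up to the chosen round. ∎

## C. Proof of the Lower Bound

Let $\lambda$ now denote the uniform probability measure on the simplex of distributions over the $k$ labels. For distributions $p,a$, define

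$$f(p,a):=\min_{z:\,a_z>0}p_z/a_z\le1.$$

A point drawn from $\lambda$ can be written as $X/|X|$, where $X$ has independent exponential entries. The sum $|X|$ has mean $k$ and is independent of $X/|X|$. Since $\min_zX_z/a_z$ is exponential with mean one,

$$\int f(p,a)\,d\lambda(p)=1/k\qquad\text{for every }a. \tag{10}$$

*The input.* Divide the simplex into finitely many cells of positive measure and $\ell_\infty$ diameter at most $\eta^2$. Each cell is a region. Its weight is its measure, its predicted frequencies are its centroid, and all its individuals have true label 1. The tables are then determined. If the first row of the baseline is $a$, the least possible $U$ is $1-\sum_gw_gf(\hat p_g,a)$.

If all coordinates of $p$ are at least $\eta$, the centroid $\hat p$ of its cell satisfies $\hat p\le(1+\eta)p$, and so $f(\hat p,a)\le f(p,a)+\eta$. The other points have measure $O(\eta)$. By (10), for sufficiently small $\eta$ we have $V^*\ge1-1/k-\varepsilon$.

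*The effect of pooling.* Consider a partition with $V^*(\mathcal P)\ge V^*-\varepsilon$. Its pools are subsets $P_1,\dots,P_N$ of the simplex, with centroids $\bar p_1,\dots,\bar p_N$. For every $a$,

$$\sum_j\lambda(P_j)f(\bar p_j,a)-\int f(p,a)\,d\lambda(p)\le1-V^*(\mathcal P)-1/k\le2\varepsilon. \tag{11}$$

For a positive vector $u$, let $F(u):=(\sum_z1/u_z)^{-1}$, and let $\iota(u)$ be the distribution with entries $F(u)/u_z$. Then $F(u)f(p,\iota(u))=\min_zp_zu_z$.

Substitute $a=\iota(X)$ in (11), multiply by $F(X)$, and take expectations. We have $\mathbb E\min_zp_zX_z=F(p)$ and $\mathbb EF(X)\le\mathbb EX_1=1$. Thus

$$\sum_j\lambda(P_j)F(\bar p_j)-\int F\,d\lambda\le2\varepsilon. \tag{12}$$

For any distribution $b$ and any positive $p$, expanding the square gives

$$\sum_zb_z^2p_z-F(p)=\sum_zp_z(b_z-\iota(p)_z)^2.$$

With $b=\iota(\bar p_j)$, the first sum is linear in $p$, and its average over $P_j$ is $F(\bar p_j)$. So (12) becomes

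$$\sum_j\int_{P_j}\sum_zp_z\big(\iota(\bar p_j)_z-\iota(p)_z\big)^2\,d\lambda(p)\le2\varepsilon. \tag{13}$$

Let $S$ be the set of distributions with all coordinates at least $1/(2k)$. The map $\iota$ is a smooth involution of the open simplex, so its inverse is Lipschitz on the compact set $\iota(S)$. Hence the points $p\in S$ with $\iota(p)$ within Euclidean distance $\delta$ of a given point have measure $O(\delta^{k-1})$.

Take $\delta=cN^{-1/(k-1)}$ for a sufficiently small constant $c>0$. Then, on at least half of $S$, the point $\iota(p)$ is farther than $\delta$ from every $\iota(\bar p_j)$. The left side of (13) is therefore at least $\lambda(S)\delta^2/(4k)$. It follows that $N^{-2/(k-1)}=O(\varepsilon)$, which proves Theorem 5.1. ∎
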